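\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\transp}{\mathsf T}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\ess}{ess}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dip}{dip}
\DeclareMathOperator{\tr}{tr}

\title{Binary polynomial optimization with bounded Hessian index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

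\begin{abstract}
The \emph{index} of a polynomial is the largest number of positive eigenvalues that its Hessian has at a point of $\R^n$.
We prove that binary polynomial optimization can be solved in strongly polynomial time when the multilinear objective function has fixed index.
Nothing is assumed about the negative eigenvalues or the underlying hypergraph, and no factorization is required.
The class contains Del Pia's \emph{factorized} problems with a fixed number of blocks and products.
It still contains them after all variables are coupled by a multilinear quadratic function of fixed index and arbitrary rank.
The proof rests on a structure theorem for multilinear polynomials of bounded index, and on a polynomial bound for the number of well-separated near-optimal points.
We also show that the assumption cannot be restricted to the unit cube: the problem is NP-hard for polynomials of degree four whose Hessian has at most two positive eigenvalues at every point of $[0,1]^n$.
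\end{abstract}

\section{Introduction}
\label{sec intro}

Binary polynomial optimization asks for a maximizer of a polynomial over the binary points.
On these points, every polynomial agrees with a unique multilinear one, so the problem can be written as
\begin{equation}
\label{prob E}\tag{E}
\max\Big\{ f(x)=\sum_{e\in E} c_e \prod_{k\in e} x_k \ :\ x\in\{0,1\}^n \Big\},
\end{equation}
where $E$ is a family of nonempty subsets of $[n]$ and the $c_e$ are rational.
The problem is strongly NP-hard.
Its main tractable classes are defined by supermodularity, by the structure of the hypergraph, or by a bound on the rank.
For polynomials of higher degree, Del Pia \cite{DP24} introduced the \emph{factorized} problem
\begin{equation}
\label{prob F}\tag{F}
\max\Big\{ \sum_{I\in\I}\prod_{j\in I}\inner{c^{I,j}}{x^j} \ :\ x^j\in\{0,1\}^{n_j} \ \ \forall j\in[s]\Big\},
\end{equation}
where $\I$ is a family of subsets of $[s]$, and solved it in strongly polynomial time for fixed $s$ and $\abs{\I}$.

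The objective function of Problem~\ref{prob F} depends on at most $s\abs{\I}$ linear forms, so its Hessian has few nonzero eigenvalues.
In a maximization problem, one may hope that only the positive eigenvalues are an obstacle.
We show that this is the case.
The \emph{index} of a polynomial $f$ is
\[
\ind(f):=\max_{z\in\R^n}\ \big(\text{number of positive eigenvalues of }\nabla^2 f(z)\big).
\]

\begin{theorem}
\label{th main}
For every fixed $r$, Problem~\ref{prob E} can be solved in strongly polynomial time on the instances with $\ind(f)\le r$.
\end{theorem}

It is essential that the index is computed on the multilinear representation.
Indeed, the function $-(\inner ax-b)^2$ is concave, and maximizing it over the binary points solves subset sum.
Moreover, the exponent of the running time must grow with $r$ unless FPT${}={}$W[1].
This is because maximizing a positive semidefinite binary quadratic form is W[1]-hard when parameterized by the rank \cite{DJ26}, and replacing each $x_k^2$ with $x_k$ in such a form does not increase the index.

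For a quadratic function the Hessian is constant, so it does not matter where its eigenvalues are counted.
Our interest is in degree three and higher, where it does matter.
Although Problem~\ref{prob E} only involves points of the unit cube, a bound on the cube is not enough.

\begin{theorem}
\label{th hard}
Problem~\ref{prob E} is NP-hard even if $f$ has degree four and $\nabla^2 f(z)$ has at most two positive eigenvalues for every $z\in[0,1]^n$.
\end{theorem}

The next result explains the difference.
We write $f_{\ge3}$ for the sum of the terms of $f$ of degree at least three.

\begin{theorem}
\label{th structure}
For every $r$ there is a number $R$ with the following property.
If $f$ is multilinear and $\ind(f)\le r$, then $f$ has degree at most $r+1$, and $f_{\ge3}$ is a polynomial in at most $R$ linear forms.
\end{theorem}

Hence a multilinear polynomial of bounded index is the sum of a polynomial in few linear forms and a quadratic function of bounded index, whose rank can be $n$.
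Conversely, such sums have bounded index, because the index is subadditive.
Subadditivity gives the following extension of the main theorem of \cite{DP24}, in which the quadratic term may couple any two variables.

\begin{corollary}
\label{cor F}
Let $s$, $\abs\I$ and $r$ be fixed.
Problem~\ref{prob F} remains solvable in strongly polynomial time if we add $x^\transp Mx+\inner cx$ to its objective function, where $x=(x^1,\dots,x^s)$, $c$ is rational, and $M$ is a rational symmetric matrix with nonnegative diagonal and at most $r$ positive eigenvalues.
\end{corollary}

As an example, consider rank-$1$ Boolean tensor factorization, one of the applications in \cite{DP24}.
We can add a term that rewards the selection of items that are far apart, and we do not need a factorization of the input tensor.

\begin{corollary}
\label{cor tensor}
Let $A$ be a rational tensor of fixed order $s$ and fixed rank, given by its entries.
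Let $D$ be a rational matrix of squared Euclidean distances between points in any dimension, one for each component of $x=(x^1,\dots,x^s)$.
Then $\norm{A-x^1\otimes\dots\otimes x^s}_F^2-x^\transp Dx$ can be minimized over the binary points in strongly polynomial time.
\end{corollary}

The algorithm of \cite{DP24} lists the sign patterns of partial derivatives by means of hyperplane arrangements.
In our setting the partial derivatives can be linearly independent, and all $2^n$ patterns can occur.
We use scaling instead.
The algorithm keeps a list of faces of the cube that covers all optimal solutions, and in each iteration it replaces them with faces on which $f$ varies less.
The list stays short because only polynomially many near-optimal points can be pairwise separated by valleys of $f$.
To prove this, we convert the segments between such points into $r+1$ sparse directions of positive curvature, nearly orthogonal with respect to the Hessian at a single point.
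In degree three and higher the Hessian changes along the segments, and the conversion uses a decomposition theorem from real algebraic geometry.

Theorem~\ref{th hard} is proved in Section~\ref{sec hardness}, and Theorem~\ref{th structure} in Section~\ref{sec structure}.
Section~\ref{sec proofs} contains the algorithm and the proofs of Theorem~\ref{th main} and its corollaries, except for the counting argument, which is in Section~\ref{sec count}.
Earlier work is discussed in Section~\ref{sec comparison}.
Our results concern polynomial solvability only.
The exponent in Theorem~\ref{th main} is a large function of $r$, which we do not estimate.

\paragraph{Notation.}
For a symmetric matrix $M$ we write $M[u]:=u^\transp Mu$.
The Euclidean norm is $\norm\cdot$.
We denote by $\partial_I f$ the derivative of $f$ with respect to all variables in $I\subseteq[n]$.
Vectors in $\R^S$, for $S\subseteq[n]$, are identified with vectors in $\R^n$ supported in $S$.

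\section{NP-hardness}
\label{sec hardness}

To prove Theorem~\ref{th hard}, we build a polynomial with $2^m$ maximizers which, on the cube, is strictly concave along a subspace of codimension two.
A small perturbation then encodes max cut.

\begin{proof}[Proof of Theorem~\ref{th hard}]
Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric polynomials in $u\in\R^4$, and define
\[
K:=3\sigma_1-2\sigma_2,\qquad \psi:=\sigma_1-2\sigma_2+2\sigma_3,
\]
\[
t:=u_1+u_2-u_3-u_4,\qquad \pi:=(u_1+u_2)(u_3+u_4).
\]
At a binary point with $0,1,2,3,4$ ones, $K$ equals $0,3,4,3,0$ and $\psi$ equals $0,1,0,-1,0$.
Moreover, $\partial_i\psi-1$ equals $0$ if the other three coordinates agree, and $-2$ otherwise.
By multilinearity,
\begin{equation}
\label{eq psi}
\abs{\partial_i\psi-1}\le K\le4\qquad\text{on }[0,1]^4.
\end{equation}

Consider an instance of simple max cut on a graph with node set $[m]$, where $m\ge2$.
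Let $\theta:=1/(Cm^2)$ for a large absolute integer constant $C$, and let $\eta_k:=\theta^k$.
With variables $u^1,\dots,u^m\in\R^4$, define the multilinear polynomial of degree four
\begin{align*}
f_0:={}&-\frac12\sum_{k}\eta_k^2K(u^k)
+\sum_{l<k}\eta_k\eta_l\,\sigma_1(u^k)\psi(u^l)\\
&+256m^2\sum_{l<k}\eta_k\eta_l\,t(u^k)t(u^l)
-128m\sum_{l<k}\eta_k^2\,K(u^l)\pi(u^k).
\end{align*}

We first evaluate $f_0$ at binary points.
Call $u^l$ \emph{pure} if its coordinates agree.
Group the terms of $f_0$ by the smallest superscript $l$ that they involve.
If $u^l$ is pure, then $K$, $\psi$ and $t$ vanish at $u^l$, and group $l$ contributes zero.
Otherwise it contributes at most $-\frac32\eta_l^2+2\theta(4+1024m^2)\eta_l^2\le-\eta_l^2$.
Thus $f_0=0$ if all $u^l$ are pure, and $f_0\le-\eta_m^2$ at every other binary point.

Next, fix a point of the cube and a direction $d=(d^1,\dots,d^m)$.
Set $a^k:=\eta_kd^k$, $s_k:=\sigma_1(a^k)$, $t_k:=t(a^k)$ and $K_l:=K(u^l)$, and assume that
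\begin{equation}
\label{eq codim2}
\sum_ks_k=\sum_kt_k=0.
\end{equation}
By \eqref{eq psi} and the inequality $\eta_k\le\theta\eta_l$ for $l<k$, the second derivatives along $d$ of the four sums in $f_0$ are at most
\[
\sum_k(s_k^2-\norm{a^k}^2),\qquad
\sum_{l<k}\big(2s_ks_l+4K_l\abs{s_k}\norm{a^l}\big),
\]
\[
512m^2\sum_{l<k}t_kt_l,\qquad
-64m\sum_{l<k}K_l(s_k^2-t_k^2),
\]
up to a total error $O(m^2\theta)\sum_k\norm{a^k}^2$.
The error collects the terms in which $\psi$ is differentiated twice, and the terms of the last sum in which $K$ is differentiated.
For large $C$ it is at most $\frac14\sum_k\norm{a^k}^2$.
By \eqref{eq codim2}, we have $2\sum_{l<k}s_ks_l=-\sum_ks_k^2$ and $2\sum_{l<k}t_kt_l=-\sum_kt_k^2$.
Since $0\le K_l\le4$, we also have
\[
4K_l\abs{s_k}\norm{a^l}\le64mK_ls_k^2+\frac{\norm{a^l}^2}{4m},
\qquad
64m\sum_{l<k}K_lt_k^2\le256m^2\sum_kt_k^2.
\]
Adding up, we obtain $\nabla^2f_0[d]\le-\frac12\sum_k\norm{a^k}^2\le-\frac12\eta_m^2\norm d^2$.

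Finally, let $q$ be the sum of $u^k_1+u^l_1-2u^k_1u^l_1$ over the edges $\{k,l\}$ of the graph, and let $f:=f_0+\eta_m^2q/(4m^2)$.
Since $\nabla^2q[d]\le2m\norm d^2$, the Hessian of $f$ is negative semidefinite on the subspace \eqref{eq codim2} at every point of the cube.
So it has at most two positive eigenvalues there.
Since $0\le q\le m^2$, all $u^l$ are pure in an optimal solution, and $(u^1_1,\dots,u^m_1)$ describes a maximum cut.
The coefficients of $f$ have size $O(m\log m)$.
\end{proof}

\section{Multilinear polynomials of bounded index}
\label{sec structure}

In this section we prove Theorem~\ref{th structure}.
Let $L(f)$ be the space of directions along which the derivative of $f$ is identically zero, and let $\ess(f)$ be its codimension.
Then $f$ is a polynomial in $\ess(f)$ linear forms, and $\ind(\pm f)\le\ess(f)$.

The number of positive eigenvalues of a symmetric matrix is the largest dimension of a subspace on which it is positive definite.
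It is also the smallest codimension of a subspace on which it is negative semidefinite.
Consequently, the index is subadditive.
Moreover, the bound $\ind(f)\le r$ is preserved by affine substitutions, by multiplication with positive scalars, and by limits of polynomials of bounded degree.

\begin{lemma}
\label{lem hom}
Let $f$ be multilinear and homogeneous of degree $\Delta\ge3$, with $\ind(f)\le r$.
Then $\ess(f)$ is bounded by a function of $\Delta$ and $r$.
\end{lemma}

\begin{proof}
We use induction on $\Delta$.
If we set $x_k=\pm t$ in $f/t$ and let $t\to\infty$, we obtain $\pm\partial_kf$.
So both polynomials have index at most $r$.
If $\Delta=3$, then $\partial_kf$ is a quadratic form of rank at most $2r$.
If $\Delta>3$, the induction hypothesis applies to it.
In both cases $\ess(\partial_kf)\le a$ for all $k$, where $a$ depends only on $\Delta$ and $r$.

Let $\Phi$ be the symmetric $\Delta$-linear form with $f(x)=\Phi(x,\dots,x)$.
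For $B\subseteq[n]$, let $B^\perp:=\bigcap_{k\in B}L(\partial_kf)$.
This subspace has codimension at most $a\abs B$, and
\begin{equation}
\label{eq perp}
\Phi\text{ vanishes whenever one argument is in }\R^B\text{ and another is in }B^\perp.
\end{equation}

\begin{claim}
\label{claim block}
Let $W$ be a subspace of codimension $c$.
Either $\ess(f)\le(a+1)^2c$, or there are $z,u\in W$ with $\Phi(u,u,z,\dots,z)>0$ and $\abs{\supp z\cup\supp u}\le(a+2)c+\Delta+2$.
\end{claim}

\begin{proof}
Choose $B$ with $\R^n=W\oplus\R^B$.
Let $W':=W\cap B^\perp$, and choose $B'$ with $\R^n=W'\oplus\R^{B'}$.
Then $\abs B=c$ and $\abs{B'}\le(a+1)c$.
If $f$ vanishes on $W'$, then so does $\Phi$, and \eqref{eq perp} gives $W'\cap B'^\perp\subseteq L(f)$.
This is the first alternative.

Otherwise, consider the basis of $W'$ formed by the projections along $\R^{B'}$ of the unit vectors $e_i$, $i\notin B'$.
A monomial of $f|_{W'}$ in this basis involves at most $\Delta$ coordinates.
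So there is $z\in W'$ with $f(z)\ne0$ and $\abs{\supp z}\le\abs{B'}+\Delta$.
The bilinear form $\beta:=\Phi(\cdot,\cdot,z,\dots,z)$ is nonzero, and $\beta(e_i,e_i)=0$ for all $i$ by multilinearity.
Hence $\beta(v,v)>0$ for some $v=e_i\pm e_j$.
Since $\Delta\ge3$ and $z\in B^\perp$, \eqref{eq perp} shows that $\R^B$ lies in the kernel of $\beta$.
So the projection $u$ of $v$ onto $W$ along $\R^B$ satisfies $\beta(u,u)>0$, and it is supported in $B\cup\{i,j\}$.
\end{proof}

Let $W_0:=\R^n$.
For $l=1,\dots,r+1$, apply Claim~\ref{claim block} to $W_{l-1}$.
If it returns $z_l,u_l$, set $W_l:=W_{l-1}\cap(\supp z_l\cup\supp u_l)^\perp$.
All codimensions are bounded in terms of $\Delta$ and $r$, so we are done if the first alternative ever occurs.
Suppose it does not.
By \eqref{eq perp}, $\Phi$ vanishes on any tuple of the vectors $z_l,u_l$ in which two different subscripts appear.
Therefore the Hessian of $f$ at $z_1+\dots+z_{r+1}$, evaluated on $u_1,\dots,u_{r+1}$, is a diagonal matrix with positive diagonal.
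This contradicts $\ind(f)\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th structure}]
Let $f$ have degree $\Delta$, where we can assume $\Delta\ge2$.
Its top homogeneous part $f_\Delta$ is the limit of $t^{-\Delta}f(tx)$, so it has index at most $r$.
By setting variables to zero and possibly changing the sign of one variable, we reduce $f_\Delta$ to a single monomial with a negative coefficient.
The Hessian of this monomial at the all-ones point has $\Delta-1$ positive eigenvalues, thus $\Delta\le r+1$.
If $\Delta\ge3$, then $\ess(f_\Delta)$ is bounded by Lemma~\ref{lem hom}.
The polynomial $f-f_\Delta$ has smaller degree and index at most $r+\ess(f_\Delta)$.
We repeat the argument on it, until the degree is at most two.
\end{proof}

We will use Theorem~\ref{th structure} in the following form.

\begin{proposition}
\label{prop P}
For every fixed $r$ there is a constant $\rho\ge1$ such that, given a multilinear $f$ with $\ind(f)\le r$, we can compute in strongly polynomial time a matrix $P\in\Q^{\rho\times n}$ that satisfies, for all $z\in\R^n$ and $d\in\ker P$,
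\begin{equation}
\label{eq P}
f_{\ge3}(z+d)=f_{\ge3}(z),\qquad \nabla^2f(z)[d]\le0.
\end{equation}
\end{proposition}

\begin{proof}
The space $L(f_{\ge3})$ is the kernel of a matrix whose entries are coefficients of $f$.
Gaussian elimination \cite{Edm67} gives at most $R$ equations that define it.
Symmetric Gaussian elimination writes the quadratic form of $Q:=\nabla^2f(0)$ as a rational combination of squares of independent linear forms.
By Sylvester's law of inertia, at most $r$ of the coefficients are positive.
The rows of $P$ are the above equations and the forms with a positive coefficient, padded with zero rows.
For $d\in\ker P$ we get $\nabla^2f(z)[d]=Q[d]\le0$.
\end{proof}

\section{Proofs of main results}
\label{sec proofs}

We prove the following stronger form of Theorem~\ref{th main}.

\begin{theorem}
\label{th ext}
For every $r$ there is a constant $\omega$ and an algorithm that, given an instance of Problem~\ref{prob E} with $\ind(f)\le r$, returns $O(n^\omega)$ faces of $[0,1]^n$ whose vertices are exactly the optimal solutions.
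It performs $O(n^\omega)$ arithmetic operations and comparisons, on numbers whose size is polynomial in the size of the input.
\end{theorem}

\subsection{Preliminaries}

In this section and the next, $r\ge1$ is fixed, $n\ge2$, and all constants may depend on $r$.
The degree of $f$ is at most $\Delta:=r+1$.
We let $P$ be the matrix of Proposition~\ref{prop P}, with columns $p_1,\dots,p_n$, and we set $\Gamma:=(4\rho n)^\Delta$.
We write $g(z)$ and $H(z)$ for the gradient and the Hessian of $f$.
By \eqref{eq P}, $\partial_If(z)$ is a polynomial in $Pz$ whenever $\abs I\ge2$.
Furthermore, a directional derivative of order at least three depends on its directions only through their images under $P$.

Let $f^*$ be the optimal value and let $\varphi:=f^*-f$.
By multilinearity, $\varphi\ge0$ on $[0,1]^n$.
A \emph{face} is always a nonempty face of $[0,1]^n$, and $S(F)$ is the set of coordinates that are not fixed in $F$.
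A face is \emph{$\eps$-flat} if the values of $f$ on it differ by at most $\eps$.
For $z\in[0,1]^n$, let
\[
U(z):=\big\{y\in[0,1]^n:\ \abs{y_i-z_i}\le3\min\{z_i,1-z_i\}\ \ \forall i\in[n]\big\}.
\]
Note that $y_i$ is unrestricted in $U(z)$ if $z_i\in[\frac14,\frac34]$.
In particular, if $4z$ is integral, then $U(z)$ is the smallest face containing $z$.

\begin{lemma}
\label{lem flat}
\leavevmode
\begin{enumerate}
\item[(i)] We have $\varphi(y)\le\Gamma\varphi(z)$ for every $z\in[0,1]^n$ and $y\in U(z)$.
\item[(ii)] If $F$ is $\eps$-flat, then $\abs{\partial_If(y)}\le\Gamma\eps$ for every $y\in F$ and nonempty $I\subseteq S(F)$.
\item[(iii)] If some $y\in F$ satisfies $\abs{\partial_If(y)}\le\eps$ for every nonempty $I\subseteq S(F)$, then $F$ is $\Gamma\eps$-flat.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_i:=\min\{z_i,1-z_i\}$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs.
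The random variable $X:=\varphi(z_1+a_1\xi_1,\dots,z_n+a_n\xi_n)$ is nonnegative and has mean $\varphi(z)$.
For $I\ne\emptyset$, the mean of $X\prod_{i\in I}\xi_i$ is $-\partial_If(z)\prod_{i\in I}a_i$.
So this number is at most $\varphi(z)$ in absolute value.
The Taylor expansion at $z$ gives $\varphi(y)\le(3n+1)^\Delta\varphi(z)$, which proves (i).
For (ii), we can assume $\abs I\le\Delta$, and $\partial_If(y)$ is an alternating sum of $2^{\abs I}$ values of $f$ on $F$.
Part (iii) follows from the Taylor expansion at $y$, which has at most $(n+1)^\Delta$ terms.
\end{proof}

A number is \emph{admissible} if it equals $\sum_{e\in E}a_ec_e$, where each $a_e\in[-1,1]$ is an integer multiple of $4^{-\Delta}$.
The next lemma is a variant of a lemma of Goemans (see \cite{Rad92}), and is the source of strong polynomiality.

\begin{lemma}
\label{lem scales}
Only $n^{O(1)}$ intervals $[2^k,2^{k+1})$, with $k$ integer, contain an admissible number.
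\end{lemma}

\begin{proof}
Pick an admissible number from every other such interval, say $q$ in total.
Each is more than twice the previous one, so their $2^q$ subset sums are distinct.
These sums can take at most $(2q4^\Delta+1)^{\abs E}$ values.
Hence $q=O(\abs E^2)$, and $\abs E\le(n+1)^\Delta$.
\end{proof}

A \emph{maximum volume basis} of a compact set of vectors is a basis of its span, chosen from the set, whose determinant is largest in absolute value.
By Cramer's rule, every vector of the set has coordinates in $[-1,1]$ in this basis.
This classical device is known in optimization as a barycentric spanner \cite{AK08}.

Finally, we measure the depth of the valley between two points by
\[
\dip(z,z'):=\frac{f(z)+f(z')}2-f\Big(\frac{z+z'}2\Big).
\]
The following bound is proved in Section~\ref{sec count}.

\begin{proposition}
\label{prop count}
Let $\eps>0$ and $Z\subseteq\{0,\frac12,1\}^n$.
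If $\varphi(z)\le\eps$ for all $z\in Z$, and $\dip(z,z')>\eps$ for all distinct $z,z'\in Z$, then $\abs Z\le n^{O(1)}$.
\end{proposition}

\subsection{Two subroutines}

The first subroutine covers all flat faces through a given vertex.

\begin{lemma}
\label{lem cover}
Given $y\in\{0,1\}^n$ and $\eps>0$, with $n^{O(1)}$ operations we can construct at most $(n+1)^\rho$ faces, all $\Gamma^3\eps$-flat, such that every $\eps$-flat face containing $y$ is contained in one of them.
\end{lemma}

\begin{proof}
For every $B\subseteq[n]$ such that the vectors $p_b$, $b\in B$, are linearly independent, let $S_B$ be the set of indices $i$ that satisfy two conditions:
\begin{enumerate}
\item[(a)] $p_i=Pa_i$ for some $a_i\in[-1,1]^B$;
\item[(b)] $\abs{\partial_If(y)}\le\Gamma\eps$ for every nonempty $I\subseteq B\cup\{i\}$.
\end{enumerate}
We output the face $F_B$ that contains $y$ and has $S(F_B)=S_B$.
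Let $F$ be an $\eps$-flat face containing $y$, and let $B\subseteq S(F)$ index a maximum volume basis of $\{p_i:i\in S(F)\}$.
Then $F\subseteq F_B$ by Lemma~\ref{lem flat}(ii).

By Lemma~\ref{lem flat}(iii), it remains to show that $\abs{\partial_If(y)}\le\Gamma^2\eps$ for every $B$ and every nonempty $I\subseteq S_B$.
For $\abs I=1$ this follows from (b).
For $\abs I\ge3$, we can replace each direction $e_i$ with $a_i$, and (b) gives the bound $\rho^\Delta\Gamma\eps$.
Now let $I=\{i,j\}$, $H:=H(y)$ and $d_i:=e_i-a_i\in\ker P$.
By (b), $\abs{H[d_i]}\le(\rho+1)^2\Gamma\eps$, and likewise for $d_j$.
Since $H$ is negative semidefinite on $\ker P$, the Cauchy--Schwarz inequality gives the same bound for $\abs{d_i^\transp Hd_j}$.
Thus
\[
\abs{H_{ij}}=\abs{d_i^\transp Hd_j+a_i^\transp He_j+e_i^\transp Ha_j-a_i^\transp Ha_j}\le2(\rho+1)^2\Gamma\eps\le\Gamma^2\eps.\qedhere
\]
\end{proof}

The second subroutine gains precision.
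As in Vavasis's approximation scheme for indefinite quadratic programming \cite{Vav92}, it searches a grid in the few directions that are not concave.

\begin{lemma}
\label{lem refine}
Given $\sigma>0$, a $\sigma$-flat face $F$, and a positive integer $\kappa$, with $(n\kappa)^{O(1)}$ operations we can construct a set $Y$ of vertices of $F$ with the following property.
For every optimal solution $x^*\in F$, some $(\sigma/\kappa)$-flat face contains both $x^*$ and a point of $Y$.
\end{lemma}

\begin{proof}
We work in the coordinates $S:=S(F)$ and divide $f$ by $\Gamma\sigma$.
By Lemma~\ref{lem flat}(ii), the entries of the Hessian are then in $[-1,1]$ on $F$.
Set
\[
\eta:=\frac1{2\kappa\Gamma^2},\qquad M:=\frac{\Gamma^2}\eta,\qquad N:=\frac{2\rho nM}\eta.
\]
Find by enumeration a set $B\subseteq S$ that indexes a maximum volume basis of $\{p_i:i\in S\}$.
Let $A\in[-1,1]^{B\times S}$ be the matrix of the coordinates of the $p_i$ in this basis.
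For $d\in[-1,1]^S$, the vector $u:=Ad\in\R^B$ satisfies $d-u\in\ker P$ and $\norm u_1\le\rho n$.
So, by \eqref{eq P}, for every $z\in F$,
\begin{equation}
\label{eq curv}
H(z)[d]\le2d^\transp H(z)u-H(z)[u]\le(\rho+2)n\norm u_1\le\Gamma\norm{Ad}\le M\norm{Ad}^2+\eta.
\end{equation}

For every $\lambda\in[-n,n]^B$ with $N\lambda$ integral, we run a local search on $h(z):=f(z)-M\norm{Az-\lambda}^2$.
Start at a vertex of $F$.
As long as there is a step $\pm e_i/N$ that stays in $F$ and has $\pm\partial_ih(z)>\eta/n$, take it.
Since $\partial_i^2h\ge-2\rho M$, each step gains at least $\eta/(nN)-\rho M/N^2=\eta/(2nN)$.
The values of $h$ on $F$ differ by at most $1+4\rho n^2M$, so the search ends after $(n\kappa)^{O(1)}$ steps.
We round the final point $z$ to a nearest vertex $y$, and add $y$ to $Y$.

Let $x^*\in F$ be optimal.
Consider a $\lambda$ with $\norm{Ax^*-\lambda}_\infty\le1/N$, so that $M\norm{Ax^*-\lambda}^2\le\eta$.
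Let $z,y$ be the corresponding points and let $d:=x^*-z$.
Since the search stopped at $z$,
\[
\eta\ge\inner{\nabla h(z)}d=\inner{g(z)}d+2M\norm{Ad}^2-2M\inner{Ax^*-\lambda}{Ad}\ge\inner{g(z)}d+M\norm{Ad}^2-\eta.
\]
Together with \eqref{eq curv}, this shows that $t\mapsto f(z+td)$ has derivative at most $3\eta$ on $[0,1]$.
Hence $\bar z:=(z+x^*)/2$ satisfies $\varphi(\bar z)\le2\eta$.
If $y_i\ne x^*_i$, then $\abs{d_i}\ge\frac12$ and $\bar z_i\in[\frac14,\frac34]$.
Since also $x^*\in U(\bar z)$, the smallest face containing $x^*$ and $y$ lies in $U(\bar z)$.
By Lemma~\ref{lem flat}(i) this face is $2\Gamma\eta$-flat, that is, $(\sigma/\kappa)$-flat before rescaling.
\end{proof}

\subsection{Proof of Theorem~\ref{th ext}}

\subsubsection{The algorithm}

For a face $F$, let $\tau(F)$ be the largest absolute value of a nonconstant coefficient of the polynomial obtained from $f$ by substituting the fixed coordinates of $F$.
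We set $\tau(F):=0$ if this polynomial is constant.
By Lemma~\ref{lem flat}, every face $F$ is $\Gamma\tau(F)$-flat, and every $\eps$-flat face has $\tau(F)\le\Gamma\eps$.

Start with $\F:=\{[0,1]^n\}$.
While $\tau:=\max\{\tau(F):F\in\F\}$ is positive, set $\eps:=\tau/(8\Gamma^8)$ and perform the following steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem refine} to each $F\in\F$, with $\sigma=\Gamma\tau$ and $\kappa=8\Gamma^9$, so that $\sigma/\kappa=\eps$.
Let $Y$ be the union of the outputs.
\item Apply Lemma~\ref{lem cover} to each $y\in Y$, with parameter $\eps$.
Let $Z_0$ be the set of centers of the resulting faces.
\item Let $Z_1$ be the set of $z\in Z_0$ with $f(z)\ge\max_{Z_0}f-\Gamma^3\eps$.
Choose greedily a maximal $Z\subseteq Z_1$ such that $\dip(z,z')>2\Gamma^3\eps$ for all distinct $z,z'\in Z$.
\item For each $z\in Z$, apply Lemma~\ref{lem cover} to the vertex $\lfloor z\rfloor$, with parameter $4\Gamma^4\eps$.
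Replace $\F$ with the family of all resulting faces.
\end{enumerate}
When $\tau=0$, the function $f$ is constant on each face in $\F$.
Return the faces on which this constant is largest.

\subsubsection{Correctness}

Correctness follows from the next claim.

\begin{claim}
\label{claim correct}
Throughout the algorithm, every optimal solution lies in a face in $\F$.
Moreover, in each iteration, $\varphi\le2\Gamma^3\eps$ on $Z_1$.
\end{claim}

\begin{proof}
Assume that the first statement holds at the beginning of an iteration, and let $x^*$ be optimal.
By Lemmas~\ref{lem refine} and~\ref{lem cover}, $x^*$ lies in a $\Gamma^3\eps$-flat face constructed in Step~2.
Its center $z^*$ has $\varphi(z^*)\le\Gamma^3\eps$.
Therefore $z^*\in Z_1$, and $\varphi\le2\Gamma^3\eps$ on $Z_1$.

By maximality, some $z\in Z$, possibly $z^*$ itself, has $\dip(z,z^*)\le2\Gamma^3\eps$.
The point $\bar z:=(z+z^*)/2$ then satisfies $\varphi(\bar z)\le4\Gamma^3\eps$.
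Since $4\bar z$ is integral, $U(\bar z)$ is a face, and it is $4\Gamma^4\eps$-flat by Lemma~\ref{lem flat}(i).
This face contains $z$ and $z^*$, and therefore also $\lfloor z\rfloor$ and $x^*$.
So $x^*$ lies in a face constructed in Step~4.
\end{proof}

\subsubsection{Running time}

The faces constructed in Step~4 are $4\Gamma^7\eps$-flat, so the next value of $\tau$ is at most $4\Gamma^8\eps=\tau/2$.
Every value of $\tau$ is admissible, hence there are $n^{O(1)}$ iterations by Lemma~\ref{lem scales}.

By Claim~\ref{claim correct} and Proposition~\ref{prop count}, we have $\abs Z\le n^{O(1)}$, with a bound that does not depend on the iteration.
Thus $\abs\F\le n^{O(1)}$ at all times, and each iteration takes $n^{O(1)}$ operations.

The algorithm solves linear systems formed by columns of $P$.
It evaluates $f$, the functions $h$, and their derivatives at points whose coordinates have size $O(\log n)$.
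Its thresholds are admissible numbers multiplied by rationals of size $O(\log n)$.
So all numbers have polynomial size.
This proves Theorem~\ref{th ext}, and with it Theorem~\ref{th main}. \qed

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor F}]
Expand the products and replace each $x_k^2$ with $x_k$.
This takes strongly polynomial time, since $s$ is fixed.
Removing a nonnegative diagonal from $M$ does not increase the number of positive eigenvalues.
So the resulting multilinear polynomial has index at most $s\abs\I+r$, and Theorem~\ref{th main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor tensor}]
Up to a constant, we have to maximize the multilinear polynomial
\[
\sum_{k_1,\dots,k_s}(2a_{k_1,\dots,k_s}-1)\,x^1_{k_1}\cdots x^s_{k_s}+D[x].
\]
If $A$ has rank $q$, the sum is a polynomial in $s(q+1)$ linear forms.
If $D_{kl}=\norm{v_k-v_l}^2$ and $\sum_kd_k=0$, then $D[d]=-2\norm{\sum_kd_kv_k}^2\le0$.
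So the index is at most $s(q+1)+1$, and Theorem~\ref{th main} applies.
\end{proof}

\section{Counting separated near-optimal points}
\label{sec count}

This section proves Proposition~\ref{prop count}.
None of its constructions is carried out by the algorithm.

\subsection{Sparse directions of positive curvature}

We first show that, for a matrix with zero diagonal and few positive eigenvalues, the negative part is controlled by the positive part.
The proof uses semidefinite duality, as in Grothendieck factorization \cite{Tro09}, and Maurey's sampling argument \cite{Pis81}.

\begin{lemma}
\label{lem sparse}
Let $A\in\R^{S\times S}$ be symmetric, with zero diagonal and at most $r$ positive eigenvalues.
Let $\mu$ be the maximum of $A[u]$ over $[-1,1]^S$.
\begin{enumerate}
\item[(i)] We have $A[u]\ge-r^2\mu$ for every $u\in[-1,1]^S$.
\item[(ii)] Let $w\in[-2,2]^S$, let $L$ be a matrix with $t$ rows, and let $k$ be a positive integer.
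There is $w'\in\R^S$ with at most $k(t+2)$ nonzero components such that $Lw'=Lw$, $\norm{w'}_1=\norm w_1$ and $A[w']\ge A[w]-4r^2\mu/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct a positive semidefinite $N$ such that $A+N$ is positive semidefinite and the numbers $\nu_i:=\sqrt{N_{ii}}$ satisfy $(\sum_i\nu_i)^2\le r^2\mu$.
For this purpose, we can assume that $A$ has no zero row.
Let $X$ maximize $\tr(AX)$ over the positive semidefinite matrices with unit diagonal.
By duality, there is a diagonal matrix $T$ such that $T-A$ is positive semidefinite, $(T-A)X=0$ and $\tr T=\tr(AX)$.
The diagonal of $T$ is positive, because $A$ has no zero row.
On the column space of $X$ we have $A[v]=T[v]$, so $X$ has rank at most $r$.
Hence $X$ is a sum of $r$ matrices $vv^\transp$ with $v\in[-1,1]^S$, and $\tr T\le r\mu$.

The matrix $T^{-1/2}AT^{-1/2}$ has trace zero and at most $r$ positive eigenvalues, each at most one.
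So its negative part $A_-$, taken positive semidefinite, has trace at most $r$.
Let $N:=T^{1/2}A_-T^{1/2}$.
By the Cauchy--Schwarz inequality, $(\sum_i\nu_i)^2\le\tr T\cdot\tr A_-\le r^2\mu$.
For every $v$ we have $-A[v]\le N[v]\le(\sum_i\nu_i\abs{v_i})^2$, which proves (i).

For (ii), fix a closed orthant containing $w$.
Consider the polytope of the vectors $v$ in this orthant with
\[
Lv=Lw,\qquad\norm v_1=\norm w_1,\qquad\sum_i\nu_i\abs{v_i}=\sum_i\nu_i\abs{w_i}.
\]
Each vertex $v$ has at most $t+2$ nonzero components, and $N[v]\le4r^2\mu$.
Write $w$ as the mean of a random vertex $v$, and let $w'$ be the average of $k$ independent copies of $v$.
Then
\[
\mathbb E\,A[w']=A[w]+\mathbb E\,A[w'-w]\ge A[w]-\frac{\mathbb E\,N[v]}k\ge A[w]-\frac{4r^2\mu}k.
\]
So some outcome $w'$ is as required.
\end{proof}

To obtain supports of constant size, we need to bound $\mu$ up to a constant factor.
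The polynomial loss in Lemma~\ref{lem flat} is too large for this purpose.

\begin{lemma}
\label{lem harnack}
There is a constant $C$ such that, if $z\in[0,1]^n$ and $z_i\in[\frac14,\frac34]$ for all $i\in S$, then $H(z)[u]\le C\varphi(z)$ for every $u\in[-1,1]^S$.
\end{lemma}

\begin{proof}
The polynomial $h(u):=f(z+u/4)-f(z)$ is at most $\varphi(z)$ on $[-1,1]^S$.
Let $h_1,\dots,h_\Delta$ be its homogeneous parts, and let $a_j$ be the maximum of $\abs{h_j}$ on $[-1,1]^S$.
We claim that, for some constant $c\in(0,1]$,
\begin{equation}
\label{eq onesided}
\max\{h_j(u):u\in[-1,1]^S\}\ge c\,a_j\qquad\forall j\in[\Delta].
\end{equation}
This is clear for $j=1$, and follows from Lemma~\ref{lem sparse}(i) for $j=2$.

Let $j\ge3$.
Then $h_j(u)=G(Pu)$ for a homogeneous polynomial $G$ on the span $V$ of $\{p_i:i\in S\}$.
By multilinearity, $G$ is affine along each $p_i$.
We discard the zero vectors $p_i$ and assume $V\ne\{0\}$.
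Let $\norm\cdot_K$ be the norm on $V$ with unit ball $K:=P[-1,1]^S$.
Let $\ell_1,\ell_2,\dots$ be the coordinate functions of a maximum volume basis of $K$.
Then $\sum_i\abs{\ell_k(p_i)}=\max_K\ell_k\le1$ for each $k$, and so
\[
\sum_i\norm{p_i}_K\le\sum_k\sum_i\abs{\ell_k(p_i)}\le\rho.
\]
Now take a maximum volume basis of the vectors $p_i/\norm{p_i}_K$, and let $X$ be the set of vectors with coordinates in $[-1,1]$ in this basis.
Then $K\subseteq\rho X$ and $X\subseteq\rho K$.
In these coordinates $G$ is multilinear.
So it attains its extreme values on $X$ at vertices, and its mean over the vertices is $G(0)=0$.
It follows that $\max_XG\ge2^{-\rho}\max_X\abs G$.
By homogeneity, $\max_KG\ge2^{-\rho}\rho^{-2j}\max_K\abs G$, which proves \eqref{eq onesided}.

We can assume $a_2>0$.
Let $b:=2\Delta/c$, and consider the values $s=b^{-2k}$ for $k=0,\dots,\Delta^2$.
For each pair $i<j$ with $a_i,a_j>0$, the ratio $s^ja_j/(s^ia_i)$ lies in $(1/b,b)$ for at most one of these values.
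So for one of them, the largest term $s^ja_j$ is at least $b$ times every other term.
If $u$ maximizes $h_j$, then
\[
\varphi(z)\ge h(su)\ge(c-\Delta/b)\,s^ja_j\ge\frac c2\,s^2a_2.
\]
The lemma follows, since $h_2(u)=H(z)[u]/32$ and $s\ge b^{-2\Delta^2}$.
\end{proof}

\subsection{From chords to tangents}

If a linear map takes close values at $z$ and $z'$, then its derivative along $z'-z$ is small.
This fails for polynomial maps, whose coefficients can be arbitrarily large.
We show that it holds after a small correction of $z'-z$, provided that $z$ and $z'$ lie in the same class of a partition of polynomial size.
We use two known results.

\begin{fact}[Kurdyka \cite{Kur92}; with parameters, Kurdyka and Parusi\'nski \cite{KP06}]
\label{fact arcs}
For every $k$ there is $M$ such that every semialgebraic set in $\R^k\times\R^p$ is a finite union of semialgebraic sets $A$ with the following property.
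For every $t\in\R^p$, any two points $x,y$ of the fiber $\{x:(x,t)\in A\}$ are joined in this fiber by a piecewise $C^1$ curve of length at most $M\norm{x-y}$.
\end{fact}

\begin{fact}[see \cite{PR93}]
\label{fact signs}
For fixed $D$ and fixed degree, $q$ real polynomials in $D$ variables realize $O(q^D)$ sign vectors in $\{-,0,+\}^q$.
\end{fact}

\begin{lemma}
\label{lem chord}
Let $D$ and $t$ be constants, and let $\theta\in(0,1)$.
Let $\gamma(z)=G(\Lambda z)$, where $\Lambda\in\R^{D\times n}$ and $G:\R^D\to\R^t$ is a polynomial map of degree at most $\Delta$.
Denote by $J(z)$ the Jacobian of $\gamma$.
Then $[0,1]^n$ can be partitioned into $(n/\theta)^{O(1)}$ classes with the following property.
If $z,z'$ are in the same class, $\norm{\gamma(z')-\gamma(z)}_\infty\le1$ and $d:=z'-z$, then there is $w$ with
\[
\supp w\subseteq\supp d,\qquad\norm{w-d}_1\le\theta,\qquad\norm{J(z)w}_\infty\le2.
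\]
The bound on the number of classes does not depend on $\Lambda$ or on the coefficients of $G$.
\end{lemma}

\begin{proof}
Let $\theta':=c\theta/n$ for a small constant $c>0$.
Consider a nonempty $B\subseteq[n]$ that indexes linearly independent columns of $\Lambda$.
Extend these columns to a basis of $\R^D$, and write $(\xi,\zeta)$ for the coordinates in this basis, with $\xi\in\R^B$.
For fixed $\zeta$, the graph of $\xi\mapsto G(\xi,\zeta)$ is a smooth manifold in $\R^B\times\R^t$.
Let $\Pi(\xi,\zeta)$ be the matrix of the orthogonal projection onto its tangent space.
The entries of $\Pi$ lie in $[-1,1]$, and are rational functions of $\xi$, $\zeta$ and the coefficients of $G$ in these coordinates.
For every matrix $\Pi_0$ of the same size, whose entries are multiples of $\theta'$ in $[-1,1]$, consider
\[
\big\{(\xi,y):\ y=G(\xi,\zeta),\ \text{all entries of }\Pi(\xi,\zeta)-\Pi_0\text{ are in }[-\theta',\theta']\big\}.
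\]
These sets cover the graph.
They are fibers of a single semialgebraic set that depends only on $\abs B$, $D$, $t$ and $\Delta$.
The parameters are $\zeta$, $\Pi_0$, $\theta'$ and the coefficients of $G$.
Fact~\ref{fact arcs} splits this set into $O(1)$ pieces.
Once we substitute $\Pi_0$, $\theta'$, the coefficients, and $y=G(\xi,\zeta)$, each piece is described by the signs of $O(1)$ polynomials of degree $O(1)$ on $\R^D$.
Over all $B$ and $\Pi_0$ we get $(n/\theta)^{O(1)}$ polynomials.
We classify $z$ by their signs at $\Lambda z$.
By Fact~\ref{fact signs}, there are $(n/\theta)^{O(1)}$ classes.

Let $z,z',d$ be as in the statement.
If $\Lambda d=0$, take $w:=d$.
Otherwise, let $B\subseteq\supp d$ index a maximum volume basis of the columns of $\Lambda$ indexed by $\supp d$.
Then $\Lambda d=\Lambda\alpha$ for some $\alpha\in[-n,n]^B$.
So $\Lambda z$ and $\Lambda z'$ have the same $\zeta$, and give two points on the same graph.
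Their difference is $v:=(\alpha,\gamma(z')-\gamma(z))$, and $\norm v=O(n)$.

Since $z$ and $z'$ are in the same class, the two points lie in the same fiber of one piece.
They are therefore joined by a curve of length $O(n)$ in the graph, along which $\Pi$ varies by $O(\theta')$.
Let $\Pi_z$ be the projection at the point given by $z$.
The velocity $\dot x$ of the curve is tangent to the graph, so $\norm{\dot x-\Pi_z\dot x}=O(\theta')\norm{\dot x}$.
Integrating, we get $\norm{v-\Pi_zv}_1=O(n\theta')$, which is at most $\theta$ if $c$ is small.
The tangent vector $\Pi_zv$ has the form $(\alpha',J(z)\alpha')$ with $\alpha'\in\R^B$.
Set $w:=d+\alpha'-\alpha$.
Then $\norm{w-d}_1\le\theta$.
Moreover, $\Lambda w=\Lambda\alpha'$, so $\norm{J(z)w}_\infty=\norm{J(z)\alpha'}_\infty\le1+\theta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop count}}

Given distinct $z,z'\in Z$, we write
\[
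d:=z'-z,\qquad S:=\supp d,\qquad\delta:=\dip(z,z'),\qquad\bar z:=\frac{z+z'}2.
\]
The number $\delta$ is admissible.
We have $\varphi(\bar z)\le\eps+\delta\le2\delta$, and $\bar z_i\in[\frac14,\frac34]$ for all $i\in S$.
By Lemma~\ref{lem flat}, the face $U(\bar z)$ is $2\Gamma\delta$-flat, and
\begin{equation}
\label{eq small}
\abs{\partial_If(z)}\le2\Gamma^2\delta\qquad\text{for every nonempty }I\subseteq S.
\end{equation}
Our first step transfers the curvature of the valley to its endpoint $z$.

\begin{claim}
\label{claim hess}
The set $Z$ can be partitioned into $n^{O(1)}$ classes such that, for distinct $z,z'$ in the same class, $H(z)[d]\ge7\delta$ and $H(z)[u]\le(2C+1)\delta$ for every $u\in[-1,1]^S$.
\end{claim}

\begin{proof}
Let $\theta$ be the reciprocal of a sufficiently large constant power of $n$.
Cut each interval of Lemma~\ref{lem scales} into $1/\theta$ equal parts.
We call \emph{thresholds} the endpoints of these parts, their negatives, and zero.
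Classify $z\in Z$ by the signs of $\partial_If(z)-a$, over all thresholds $a$ and all $I$ with $2\le\abs I\le\Delta$.
These are $n^{O(1)}$ polynomials in $Pz$, so Fact~\ref{fact signs} gives $n^{O(1)}$ classes.
The values of $\partial_If$ on $Z$ are admissible.
Hence, for $z,z'$ in the same class and $I\subseteq S$ with $\abs I\ge2$, \eqref{eq small} gives
\[
\abs{\partial_If(z')-\partial_If(z)}\le\theta\abs{\partial_If(z)}\le2\theta\Gamma^2\delta.
\]

Fix $i,j\in S$ and let $\chi(t):=H_{ij}(z+td)$.
By the last inequality, $\abs{\chi^{(k)}(1)-\chi^{(k)}(0)}\le2n^\Delta\theta\Gamma^2\delta$ for every $k\ge0$.
These numbers are the derivatives at zero of $\chi(t+1)-\chi(t)$.
They determine $\chi-\chi(0)$ through a linear map that depends only on $\Delta$.
So, by the choice of $\theta$, we have $\abs{\chi(t)-\chi(0)}\le\delta/n^2$ on $[0,1]$.
Thus
\[
\abs{H(z+td)[u]-H(z)[u]}\le\delta\qquad\forall t\in[0,1],\ u\in[-1,1]^S.
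\]
By the mean value theorem for second differences, $H(z+td)[d]=8\delta$ for some $t\in[0,1]$.
This gives the first inequality of the claim.
The second follows from Lemma~\ref{lem harnack} applied to $\bar z$.
\end{proof}

It suffices to bound the size of each class, so we now assume that $Z$ is a single class.
We say that $Y\subseteq Z$ has \emph{depth} $k$ if there are sets $T_1,\dots,T_k\subseteq[n]$ of size $O(1)$, and integer powers of two $\delta_1\le\dots\le\delta_k$, that satisfy the following conditions.
\begin{enumerate}
\item[(D1)] For all distinct $z,z'\in Y$, all $l\in[k]$ and all $i\in T_l$,
\[
\dip(z,z')\ge\delta_l,\qquad\abs{g_i(z')-g_i(z)}\le\frac{\delta_l}{8rn}.
\]
\item[(D2)] For every $z\in Y$ there are vectors $w_l\in\R^{T_l}$, for $l\in[k]$, with
\[
\norm{w_l}_1\le2n,\qquad H(z)[w_l]\ge\delta_l,\qquad\abs{w_l^\transp H(z)w_{l'}}\le\frac{\delta_l}{2r}\quad\text{for }l<l'.
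\]
\end{enumerate}
The vectors in (D2) may depend on $z$.
The set $Z$ has depth zero.

A set of depth $r+1$ is empty.
Otherwise, by (D2), the matrix with entries $w_l^\transp H(z)w_{l'}/\sqrt{\delta_l\delta_{l'}}$ has diagonal entries at least one, and off-diagonal entries at most $1/(2r)$ in absolute value.
It is therefore positive definite, and $H(z)$ has $r+1$ positive eigenvalues.
Proposition~\ref{prop count} now follows by applying the next claim $r+1$ times.

\begin{claim}
\label{claim step}
Every set $Y$ of depth $k\le r$ contains a set $Y'$ of depth $k+1$ with $\abs Y\le n^{O(1)}(\abs{Y'}+1)$.
\end{claim}

\begin{proof}
Let $T:=T_1\cup\dots\cup T_k$, and let $\gamma$ have the components $8rn\,g_i/\delta_l$, for $l\in[k]$ and $i\in T_l$.
With $Q:=H(0)$, we have $g_i(z)=g_i(0)+(Qz)_i+\partial_if_{\ge3}(z)$.
So $\gamma$ is a polynomial map in the $O(1)$ linear forms $Pz$ and $(Qz)_i$, $i\in T$.
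Partition $Y$ into $n^{O(1)}$ classes by Lemma~\ref{lem chord}, with $\theta:=1/(6n\Gamma^2)$.
If $k=0$, one class suffices, with $w=d$.

We process each class as follows.
While it has at least two points, choose a pair $z,z'$ of its points with minimum $\dip(z,z')$, call $z'$ the \emph{partner} of $z$, and remove $z$.

Let $z$ be a removed point with partner $z'$, and let $d,S,\delta$ be as above.
By (D1), $\norm{\gamma(z')-\gamma(z)}_\infty\le1$.
So Lemma~\ref{lem chord} gives $w\in\R^S$ with $\norm{w-d}_1\le\theta$ and
\begin{equation}
\label{eq orth}
\abs{(H(z)w)_i}\le\frac{\delta_l}{4rn}\qquad\forall l\in[k],\ i\in T_l.
\end{equation}
By Claim~\ref{claim hess} and \eqref{eq small},
\[
H(z)[w]\ge7\delta-2\Gamma^2\delta\,(2n\theta+\theta^2)\ge6\delta.
\]
We apply Lemma~\ref{lem sparse}(ii) to $w$, where $A$ is the $S\times S$ submatrix of $H(z)$ and $L$ is the $T\times S$ submatrix.
Claim~\ref{claim hess} gives $\mu\le(2C+1)\delta$.
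We obtain $w^z\in\R^S$, with support of size $O(1)$, that satisfies \eqref{eq orth}, $\norm{w^z}_1\le2n$ and $H(z)[w^z]\ge\delta$.

We label $z$ with the following data:
\begin{itemize}
\item its class;
\item the power of two $\delta^z$ such that $\delta^z\le\delta<2\delta^z$;
\item the set $\supp w^z$;
\item the integers $\lfloor8rn\,g_i(z)/\delta^z\rfloor$,for $i\in\supp w^z$.
\end{itemize}
By Lemma~\ref{lem scales}, there are $n^{O(1)}$ choices for $\delta^z$.
By \eqref{eq small}, the integers in the last item are $O(n\Gamma^2)$ in absolute value.
So there are $n^{O(1)}$ labels.
Let $Y'$ be a largest set of removed points with the same label.
Only one point of each class is not removed, hence $\abs Y\le n^{O(1)}(\abs{Y'}+1)$.

It remains to check that $Y'$ has depth $k+1$, and we can assume that $Y'\ne\emptyset$.
Let $\delta_{k+1}$ and $T_{k+1}$ be the common values of $\delta^z$ and $\supp w^z$.
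For $l\in[k]$ we have $\delta_{k+1}\ge\delta_l$, by (D1) and because $\delta_l$ is a power of two.
Let $z,y\in Y'$ be distinct, where $z$ was removed first.
They are in the same class, and $y$ was present when $z$ was removed.
Thus $\dip(z,y)\ge\dip(z,z')\ge\delta_{k+1}$.
The last item of the label gives the second part of (D1).
For (D2), set $w_{k+1}:=w^z$.
For $l\in[k]$, \eqref{eq orth} gives
\[
\abs{w_l^\transp H(z)w^z}\le2n\cdot\frac{\delta_l}{4rn}=\frac{\delta_l}{2r}.\qedhere
\]
\end{proof}

\section{Comparison with known tractability results}
\label{sec comparison}

The closest earlier result is that of Del Pia \cite{DP24}, which is the case $M=0$ of Corollary~\ref{cor F}.
On that class, the algorithm of \cite{DP24} is simpler than ours and has a much smaller exponent.
It continues a line of work on quadratic functions of fixed rank \cite{AFLS01,FFL05,HCR21}.
More recent frameworks \cite{Har25,SM26} are also based on a bound on the rank.
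Other main tractable classes of Problem~\ref{prob E} are given by supermodular functions \cite{Sch03}, $\beta$-acyclic hypergraphs \cite{DPDG23}, and hypergraphs of logarithmic primal or incidence treewidth \cite{CHJ90,CDPDG}.

Theorem~\ref{th main} covers instances that are in none of these classes.
Let $s\ge3$ be fixed, let $x=(x^1,\dots,x^s)\in\R^n$, and consider
\[
f(x)=\prod_{j\in[s]}\inner{c^j}{x^j}+\sum_{k<l}(1+\eps_{kl})\,x_kx_l,
\]
where the $\eps_{kl}\in[-1/n,1/n]$ are arbitrary rationals.
The Hessian of the quadratic part has one positive and $n-1$ negative eigenvalues, since the perturbation has spectral norm less than one.
So $\ind(f)\le s+1$, while $\ess(f)=n$.
The hypergraph contains all pairs, so it is not $\beta$-acyclic, and both of its treewidths are at least $n-1$.
If the product has a sufficiently negative coefficient, then $f$ is not supermodular.

Corollary~\ref{cor F} has no analogue for supermodular or acyclic quadratic terms.
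Given an instance $a,b$ of subset sum, we copy the variables as in \cite{DP24} and consider
\[
2b\inner ax-\inner ax\inner ay-M\sum_{k}(x_k+y_k-2x_ky_k).
\]
The first two terms form an instance of Problem~\ref{prob F} with $s=\abs\I=2$.
The last term is supermodular, and its graph is a matching.
For large $M$, optimal solutions have $x=y$ and value $b^2-(\inner ax-b)^2$, so maximizing the sum is NP-hard.

In continuous quadratic minimization over a polytope, a fixed number of negative eigenvalues gives an approximation scheme \cite{Vav92}, but one negative eigenvalue already makes exact optimization NP-hard \cite{PV91}.
Theorem~\ref{th main} is exact because the Hessian of a multilinear polynomial has zero diagonal, which is used in Lemmas~\ref{lem hom}, \ref{lem sparse} and~\ref{lem harnack}.

Finally, suppose that the number of positive eigenvalues is bounded by a constant only on $[0,1]^n$.
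Then Theorem~\ref{th main} applies in degree two, and Theorem~\ref{th hard} applies in degree four.
We leave degree three open under this weaker assumption.

\end{document}
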